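# SCALAR AND MATRIX ADAPTIVE STEP SIZES IN STOCHASTIC QUASI-GRADIENT ALGORITHMS FOR NON-SMOOTH CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

S.P. Urjas'ev proved that a stochastic quasi-gradient algorithm converges with probability 1 on a convex compact set when its step size is corrected by the inner product of the new quasi-gradient and the last displacement. He assumed bounded quasi-gradients and sufficiently large damping, and gave no rate for non-smooth functions.

We first prove his conclusion, for the same algorithm and any positive damping, when the quasi-gradients are only dominated by an integrable random variable. We then show that scalar and diagonal controls of this type with fixed parameters have worst-case error at least of order $1/\ln T$ after $T$ iterations.

Replacing the inner product by the outer product removes this obstacle. For bounded unbiased quasi-gradients and a constant gain below an explicit threshold, the resulting matrix control converges with probability 1. Its mean error is $O(\sqrt{\ln T/T})$ in a variant that never uses the iteration number, and has the optimal dimension-free order $1/\sqrt T$ in a second variant. At a sharp interior minimum with non-degenerate noise, both variants reach $O(\ln T/T)$ without retuning.

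## INTRODUCTION

Stochastic quasi-gradient methods [1], [2] minimize a convex function by means of random estimates of its subgradients. The step size may be prescribed in advance (program control) or computed from the trajectory (adaptive control). In [3], [4] it is itself updated by a quasi-gradient step with a constant gain. This idea is now called hypergradient descent.

The main theorem of [4] establishes convergence of such a control for non-smooth convex functions. The same paper reports that the algorithm stalls in ravines and suggests a matrix step as a remedy, without a proof. We weaken the hypotheses of that theorem, quantify the stalling, and construct a matrix control that provably avoids it.

Our notation is as follows:

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm in $R^n$; for matrices, $\|\cdot\|$ is the operator norm;
- $\|y\|_A^2=\langle Ay,y\rangle$ for a positive semidefinite matrix $A$;
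- $\Pi_X$ is the Euclidean projection on $X$;
- $\mathcal F_s$ is generated by $x^0,\xi^0,\dots,\xi^{s-1},x^s$, and $E_s=E[\,\cdot\mid\mathcal F_s]$;
- $\Delta x^s=x^s-x^{s-1}$ and $h_s=\langle\xi^s,\Delta x^s\rangle$;
- $a>1$ is the base of the control and $\gamma=\ln a$ is its gain;
- a.s. stands for "almost surely".

## 1. THE PROBLEM, EARLIER STEP SIZE CONTROLS AND A SUMMARY OF RESULTS

Let $X\subset R^n$ be a convex compact set of diameter at most $D$, and let $f$ be convex and continuous on $X$. Write $f^*$ for its minimum and $X^*$ for the set of minimizers. At a point $x^s\in X$ we observe a vector $\xi^s$ with

$$E_s\xi^s=g^s+b^s,\qquad f(y)\ge f(x^s)+\langle g^s,y-x^s\rangle\quad(y\in X).\tag{1}$$

The subgradient $g^s$ and the bias $b^s$ are $\mathcal F_s$-measurable. We measure the error by

$$F_T=\frac1T\sum_{s=0}^{T-1}\big(f(x^s)-f^*\big).$$

By convexity, $F_T$ also bounds the error at the average of $x^0,\dots,x^{T-1}$.

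### 1.1. The Algorithm and Known Results

The algorithm of [4] is

$$x^{s+1}=\Pi_X(x^s-\rho_s\xi^s),\tag{2}$$

$$\rho_{s+1}=\min\{\bar\rho,\ \rho_s\,a^{-h_{s+1}-\delta\rho_s}\}.\tag{3}$$

Theorem 1 of [4] assumes that $f$ is Lipschitz, $\|\xi^s\|\le G$, $b^s\to0$ and $\delta\ge2\log_aE_s\,a^{G\|\xi^s-g^s\|}$. It concludes that a.s. every accumulation point of $\{x^s\}$ lies in $X^*$.

The use of successive quasi-gradients goes back to H. Kesten [5]. The work closest to [4] is that of A. Ruszczyński and W. Syski [6], [7] on related multiplicative rules. As we recall their results, they already admit an arbitrarily small $\delta$ but require exponential moments of the noise. For heavy-tailed noise with program step sizes see, e.g., [8].

Gradient updates of a matrix step were proposed in [4, Section 2.2] and studied further in [9]. They are related to the space dilation of N.Z. Shor [10]. The approach reappeared in machine learning [11], [12], where its tendency to choose very small steps is called short-horizon bias [13]. Convergence rates for scalar and matrix hypergradient methods are proved in [14] and, with noise, in [15]. To our knowledge these rate analyses require a smooth objective.

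For non-smooth problems, the methods in [16], [17] use gradient correlations together with an AdaGrad-type normalization. They do not keep the constant gain of (3).

### 1.2. Results of the Paper

Theorem 1 concerns (2), (3) unchanged. It replaces boundedness of $\xi^s$ by integrable domination and allows any $\delta>0$ and $\bar\rho=\infty$. In particular, it covers independent sampling of every convex integrand on $R^n$ with finite expectation.

Theorem 2 gives a lower bound of order $1/\ln T$ for scalar and diagonal controls of this type with fixed parameters. It holds in the plane, without noise, and with or without damping.

Theorems 3 and 4 concern the matrix control of Section 2. They assume bounded unbiased quasi-gradients and a restriction on the gain. Theorem 3 gives convergence of the iterates and the rates announced above. Theorem 4 gives the faster rate at a sharp interior minimum, when the quasi-gradient can take values throughout a neighborhood of zero.

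Such rates are attainable by other means. Program steps give $1/\sqrt T$, which is optimal [18], and MetaGrad [19] adapts to faster rates by running several learning rates in parallel. Our contribution is to obtain both from a single hypergradient recursion with constant gain and one sample per iteration. We know of no earlier polynomial rate for such a recursion on general non-smooth stochastic convex problems.

Several tools are borrowed. The quantity $\rho_sa^{f(x^s)}$ comes from [4]; we use its reciprocal and its determinant analogue. The truncation in Lemma 1 follows Kolmogorov's proof of the strong law. Log-determinants, and the absorption of a change of metric into the descent term, are familiar from the online Newton method [20]. For the last iterate we adapt the comparison with earlier iterates from [21] and the self-bounding martingale argument from [22].

## 2. QUASI-GRADIENT CONTROL OF A MATRIX STEP

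### 2.1. From the Inner Product to the Outer Product

Suppose for the moment that there are no constraints and $x^{s+1}=x^s-H\xi^s$ with $H$ symmetric. A quasi-gradient of $f(x^s-H\xi^s)$ with respect to $H$ is $-Z$, where

$$Z=\tfrac12\big(\xi^{s+1}(\xi^s)^\top+\xi^s(\xi^{s+1})^\top\big).$$

Without damping and to first order in $\gamma$, rule (3) changes $\rho$ into $\rho+\gamma\rho\langle\xi^{s+1},\xi^s\rangle\rho$. The matrix counterpart is $H+\gamma HZH$. To preserve positive definiteness, we introduce

$$Q_s=\exp\Big(\frac\gamma2\,\Delta x^s(\xi^s)^\top\Big)=I+\phi(h_s)\,\Delta x^s(\xi^s)^\top,\qquad \phi(h)=\frac{a^{h/2}-1}{h},\quad\phi(0)=\frac\gamma2.\tag{4}$$

Replacing $A=H^{-1}$ by $Q_{s+1}^\top AQ_{s+1}$ produces the desired change of $H$ to first order. Since $\det Q_s=a^{h_s/2}$, the determinant of $H$ then obeys the undamped scalar rule exactly.

### 2.2. Two Variants of the Algorithm

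Fix $\lambda>0$. The algorithm is

$$x^{s+1}=\arg\min_{x\in X}\Big\{\langle\xi^s,x\rangle+\tfrac12\|x-x^s\|_{A_s}^2\Big\},\tag{5}$$

$$A_s=\alpha_sI+S_s,\qquad S_0=\lambda I,\qquad S_{s+1}=Q_{s+1}^\top(S_s+\Gamma_s)Q_{s+1}.\tag{6}$$

We consider two ways of damping it.

- **Variant I:** $\alpha_s=0$ and $\Gamma_s=\lambda^2A_s^{-1}$.
- **Variant II:** $\alpha_s=\lambda\sqrt{s+1}$ and $\Gamma_s=0$.

Like (3), Variant I does not use the iteration number. For $n=1$ and $\rho_s=1/A_s$ it reads

$$\rho_{s+1}=\rho_sa^{-h_{s+1}}/(1+\lambda^2\rho_s^2).$$

Variant II adds a program term to the adaptive matrix.

The reason a matrix helps is the following. For $u\in X^*$, the update changes $\|x-u\|_A^2$ by approximately $-\gamma\langle\xi^{s+1},x-u\rangle\langle\xi^s,x-u\rangle$. Successive subgradients may point to opposite sides of a ravine, but each has a nonnegative inner product with the vector from $u$ to its own point. Thus the step can shrink across the ravine without blocking progress toward $u$.

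## 3. CONVERGENCE AND ESTIMATES OF ITS RATE

### 3.1. Convergence with a Scalar Step

**THEOREM 1.** *Let (1) hold with $b^s\to0$ a.s. Suppose there is a random variable $L\ge0$ with $EL<\infty$ such that a.s.*

$$P(\|\xi^s\|>t\mid\mathcal F_s)\le P(L>t)\qquad\text{for all } t\ge0,\ s\ge0.\tag{7}$$

*Let $a>1$, $\delta>0$, $\rho_0>0$ and $\bar\rho\in[\rho_0,\infty]$ be arbitrary. Then a.s. the process (2), (3) satisfies*

$$0<\liminf s\rho_s\le\limsup s\rho_s<\infty,$$

*and all accumulation points of $\{x^s\}$ belong to $X^*$.*

**PROOF.** For $s\ge1$ put

$$W_s=(1+\|\xi^s\|)(1+\|\xi^{s-1}\|),\qquad\hat\xi^s=\xi^s\,1\{W_s\le s\},\qquad\eta^s=\hat\xi^s-E_s\hat\xi^s.$$

**LEMMA 1.** *The following hold a.s.*

*(a) $\sum W_s^2/s^2<\infty$ and $\sum_{l\le s}W_l=O(s)$.*

*(b) For large $s$, $\xi^s=g^s+\hat b^s+\eta^s$, where $\hat b^s\to0$.*

*(c) If $p^s$ is $\mathcal F_s$-measurable and $\sup_s\|p^s\|/(1+\|\xi^{s-1}\|)<\infty$ a.s., then $\sum\langle\eta^s,p^s\rangle/s$ converges.*

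**PROOF.** Apply (7) first to $\xi^s$ and then to $\xi^{s-1}$. This gives $P(W_s>t)\le P(W>t)$, where $W=(1+L)(1+L')$ and $L'$ is an independent copy of $L$. Since $\sum_s\min(1,w/s)^2\le3w$ for $w>0$,

$$E\sum_s\min(1,W_s/s)^2\le3EW<\infty.\tag{8}$$

Hence $\sum W_s^2/s^2<\infty$, and $\hat\xi^s=\xi^s$ for large $s$.

Let $Z_s$ be either $\|\hat\xi^s\|$ or $W_s1\{W_s\le s\}$. By (8), the martingale $\sum(Z_s-E_sZ_s)/s$ is bounded in mean square and so converges. Kronecker's lemma gives $\sum_{l\le s}Z_l=\sum_{l\le s}E_lZ_l+o(s)$. For the first choice $E_lZ_l\le EL$, so $\sum_{l\le s}\|\xi^l\|=O(s)$. For the second, $E_lZ_l\le(1+EL)(1+\|\xi^{l-1}\|)$. This proves (a).

For (b), take $\hat b^s=b^s-E_s[\xi^s1\{W_s>s\}]$. By (7), the norm of the last term is at most the value of the function $k\mapsto E[L\,1\{1+L>k\}]$ at $k=s/(1+\|\xi^{s-1}\|)$. This argument is at least $s/W_s$, which tends to infinity.

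For (c), fix an integer $N$ and replace $p^s$ by zero whenever $\|p^s\|>N(1+\|\xi^{s-1}\|)$. By (8), the resulting martingale is bounded in mean square. Almost every trajectory is left unchanged for some $N$. ∎

**LEMMA 2.** *A.s. $0<\liminf s\rho_s\le\limsup s\rho_s<\infty$ and $|\rho_s-\rho_{s-1}|=O(W_s/s^2)$.*

**PROOF.** Put $y_s=a^{-f(x^s)}/\rho_s$. By (1), $\langle g^s,\Delta x^s\rangle\ge f(x^s)-f(x^{s-1})$. Rule (3) and the inequality $a^z\ge1+\gamma z$ therefore give

$$y_s\ge y_{s-1}\,a^{\delta\rho_{s-1}+\langle\xi^s-g^s,\Delta x^s\rangle}\ge y_{s-1}+\gamma a^{-f(x^{s-1})}\Big(\delta+\Big\langle\xi^s-g^s,\frac{\Delta x^s}{\rho_{s-1}}\Big\rangle\Big).\tag{9}$$

Here $\|\Delta x^s\|/\rho_{s-1}\le\|\xi^{s-1}\|$, and $a^{-f}$ lies between two positive constants on $X$.

Sum (9) and use Lemma 1(b). The terms containing $\eta^l$ contribute $o(s)$, by part (c) and Kronecker's lemma. The terms containing $\hat b^l$ contribute $o(s)$, by part (a). Thus $\liminf y_s/s>0$, that is, $\rho_s=O(1/s)$.

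It follows that $|h_s+\delta\rho_{s-1}|\le(1+\delta)\rho_{s-1}W_s\to0$. For large $s$ the bound $\bar\rho$ is therefore inactive, and

$$|\rho_s/\rho_{s-1}-1|+|\rho_{s-1}/\rho_s-1|=O(\rho_{s-1}W_s).\tag{10}$$

The first term gives the last assertion. The second gives $1/\rho_s\le1/\rho_{s-1}+O(W_s)$, so $1/\rho_s=O(s)$ by Lemma 1(a). ∎

We return to the theorem. Let $u^s=\Pi_{X^*}(x^s)$ and $U_s=\|x^s-u^s\|^2$. Since the projection is non-expansive, for large $s$

$$U_{s+1}\le U_s-2\rho_{s-1}\big(f(x^s)-f^*-D\|\hat b^s\|\big)+\chi_s,$$

where

$$\chi_s=-2\rho_{s-1}\langle\eta^s,x^s-u^s\rangle+2D|\rho_s-\rho_{s-1}|\,\|\xi^s\|+\rho_s^2\|\xi^s\|^2.$$

The series $\sum\chi_s$ converges. Its first part is covered by Lemma 1(c) with $p^s=s\rho_{s-1}(x^s-u^s)$, and the other terms are $O(W_s^2/s^2)$.

Fix $\varepsilon>0$. By compactness there is $c>0$ such that, for large $s$,

$$U_s\ge\varepsilon\quad\Longrightarrow\quad U_{s+1}\le U_s-c\rho_{s-1}+\chi_s.$$

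Since $\sum\rho_s=\infty$, we have $U_s<\varepsilon$ infinitely often. For large $t$, let $s<t$ be the last index with $U_s<\varepsilon$. Then $s\to\infty$ with $t$, and $\|\Delta x^{s+1}\|\le\rho_s\|\xi^s\|\to0$. Therefore

$$U_t\le U_{s+1}+\sum_{l=s+1}^{t-1}\chi_l\le\varepsilon+o(1).$$

Hence $U_t\to0$, which proves the theorem. ∎

**COROLLARY.** *Let $f(x)=E\varphi(x,\omega)$, where $\varphi(\cdot,\omega)$ is convex on $R^n$ and $E|\varphi(x,\omega)|<\infty$ for each $x$. Let $\xi^s$ be a measurably chosen subgradient of $\varphi(\cdot,\omega_s)$ at $x^s$, with independent samples $\omega_s$. Then the conclusions of Theorem 1 hold.*

**PROOF.** Take a cube containing the unit neighborhood of $X$. Let $m(\omega)$ be the largest value of $|\varphi|$ at its center and vertices. Convexity gives $-3m\le\varphi\le m$ on the cube, so subgradients on $X$ have norm at most $4m$. Thus (7) holds with $L=4m$. Taking expectations in the subgradient inequality gives (1) with $b^s=0$. ∎

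Condition (7) cannot be replaced by a bound on $E_s\|\xi^s\|$. Take $X=[-1,1]$, $f(x)=x$ and $x^0=0$. Let the $\xi^s$ be independent, equal to $2^{s+3}-1$ with probability $2^{-s-2}$ and to $-1$ otherwise. Then $E\xi^s=1$ and $E|\xi^s|\le3$. With probability at least $1/2$ all $\xi^s$ equal $-1$, and the iterates remain in $[0,1]$.

### 3.2. A Lower Bound for Scalar and Diagonal Steps

A *scalar control with base $a$* is a sequence of positive functions $\rho_s=\rho_s(h_1,\dots,h_s)$ such that, for some $\hat\rho$ and all positive arguments,

$$\rho_{s+1}\le\rho_s,\qquad\rho_s\le\hat\rho\,a^{-(h_1+\dots+h_s)}\qquad(s\ge0).\tag{11}$$

This includes (3) for every $\delta\ge0$. It also includes both variants of (6) with $Q_s$ replaced by the number $a^{h_s/2}$. The associated *diagonal control* gives coordinate $i$ its own step size, obtained by applying the same functions to the products $\xi_i^s\Delta x_i^s$.

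**THEOREM 2.** *Let $p=(1,-1)/\sqrt2$, $q=(1,1)/\sqrt2$, $X=\{x\in R^2:|\langle p,x\rangle|\le1,\ |\langle q,x\rangle|\le1\}$ and $x^0=0$. For every scalar or diagonal control with base $a$ and every $T\ge2$, there are a convex function $f$ and exact subgradients of norm at most $1$ for which*

$$f(x)-f^*\ge c/\ln T\qquad\text{for all }x\in\operatorname{conv}\{x^0,\dots,x^T\}.$$

*The constant $c>0$ depends only on $a$ and $\hat\rho$.*

**PROOF.** Put

$$m=\min\{1/2,1/\hat\rho\},\qquad\Sigma=\frac{4\ln T}{\gamma m^2}+2\hat\rho,\qquad\varepsilon=\frac1{2\max\{1,m\Sigma\}}.$$

Run the algorithm without projection on the vectors $\xi^s=m((-1)^sp+\varepsilon q)$.

In the scalar case $h_{s+1}=m^2(1-\varepsilon^2)\rho_s$. In the diagonal case, induction shows that the two step sizes coincide and that each coordinate product is half this number. In both cases (11) shows that $\rho_s$ is non-increasing and

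$$\rho_s\le\hat\rho\exp\Big(-\frac{\gamma m^2}4\sum_{l<s}\rho_l\Big).$$

Once the sum exceeds $4\ln T/(\gamma m^2)$, every further step is at most $\hat\rho/T$. Hence $\sum_{l<T}\rho_l\le\Sigma$. For $s\le T$ we obtain

$$-\tfrac12\le\langle q,x^s\rangle\le0,\qquad|\langle p,x^s\rangle|=m\Big|\sum_{l<s}(-1)^l\rho_l\Big|\le1,$$

so no projection is needed.

Define $f(x)=m|\langle p,x-x^T\rangle|+m\varepsilon\langle q,x\rangle$. Monotonicity of the steps gives

$$(-1)^s\langle p,x^s-x^T\rangle=m\sum_{l=s}^{T-1}(-1)^{l-s}\rho_l\ge0.$$

Thus $\xi^s$ is a subgradient of $f$ at $x^s$ for $s\le T$. Finally, $f^*=-m\varepsilon$, whereas $f\ge-m\varepsilon/2$ on the convex hull of the iterates. ∎

### 3.3. Convergence and Rate with a Matrix Step

From now on we assume

$$b^s=0,\qquad\|\xi^s\|\le G,\qquad\|\zeta^s\|\le\sigma\quad\text{a.s., where }\zeta^s=\xi^s-g^s.\tag{12}$$

The choice $\sigma=2G$ is always possible, and **in Variant II we make this choice**. Put $K=a^{GD}$. The restriction on the gain is

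$$2\sigma(\sqrt K-1)\le G.\tag{13}$$

For $\sigma=2G$ it reads $a^{GD/2}\le5/4$. In Variant I without noise, every $a>1$ is allowed.

**THEOREM 3.** *Let (1), (12) and (13) hold, and let $\{x^s\}$ be generated by (4)–(6) with any $\lambda>0$.*

*(a) For every $T\ge1$, Variant I satisfies*

$$EF_T\le\frac{2\lambda D^2+2GD\ln K}T+K^2\Big(\frac{3G^2}\lambda+\lambda D^2\Big)\sqrt{\frac{2\Lambda_T}T},\tag{14}$$

*where $\Lambda_T=\ln K+2n\ln\big(1+KT(1+\sqrt{G/(\lambda D)})\big)$. Variant II satisfies*

$$EF_T\le\frac{2\lambda D^2+2GD\ln K}T+\Big(\frac{6KG^2}\lambda+\lambda D^2\Big)\frac1{\sqrt T}.\tag{15}$$

*For $\lambda=2G/D$, the right side of (15) is at most $12GD/\sqrt T$.*

*(b) In both variants, a.s. all accumulation points of $\{x^s\}$ belong to $X^*$. More precisely, a.s.*

$$F_T=O\big(\sqrt{\ln T/T}\big),\qquad f(x^T)-f^*=O(T^{-\beta}\ln^2T),$$

*where $\beta=16^{-n}/4$ in Variant I and $\beta=1/2$ in Variant II.*

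**PROOF.** We use two standard facts about a martingale $\sum d_l$ with bounded increments.

- **(P1)** A.s. $\sum_{l\le t}d_l=o\big(\sum_{l\le t}E_ld_l^2\big)+O(1)$; see [23, Chapter 12].
- **(P2)** If $|d_l|\le k_l$ with $k_l$ predictable, then for constants $\nu,y>0$, with probability at least $1-e^{-y}$,
$$\sum_{l\le t}d_l\le\frac\nu2\sum_{l\le t}k_l^2+\frac y\nu\qquad\text{for all }t.$$
This is Hoeffding's lemma combined with the maximal inequality for nonnegative supermartingales.

Write $H_s=A_s^{-1}$ and $\rho_s=\|H_s\|$. The optimality condition for (5) is

$$\langle\xi^s+A_s\Delta x^{s+1},\,x^{s+1}-u\rangle\le0\qquad(u\in X).\tag{16}$$

Taking $u=x^s$ and using $\|y\|^2\le\rho_s\|y\|_{A_s}^2$, we get

$$\|\Delta x^{s+1}\|\le G\rho_s,\qquad\|\Delta x^{s+1}\|_{A_s}^2\le G\|\Delta x^{s+1}\|\le\min\{GD,\,G^2\rho_s\}.\tag{17}$$

By (4), $\|Q_s^{\pm1}\|\le\sqrt K$. In Variant I every eigenvalue of $A_s+\lambda^2A_s^{-1}$ is at least $2\lambda$. In Variant II, $\rho_s\le1/\alpha_s$. Thus in both variants

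$$\lambda\rho_s\le K,\qquad\alpha_s\rho_s\le1,\qquad\|\Gamma_s\|\le\lambda K.\tag{18}$$

Put $\Theta=\sqrt K-1$ and $\kappa=\phi(GD)=\Theta/(GD)$. The function $\phi(h)=\frac\gamma2\int_0^1e^{\gamma ht/2}dt$ is positive, increasing and convex. For $|h|\le GD$ this gives

$$0<\phi(h)\le\kappa,\qquad|\phi(h)-\gamma/2|\le\phi(|h|)-\gamma/2\le\frac{\kappa|h|}{GD}.\tag{19}$$

Condition (13) says that $\kappa\sigma D\le1/2$. In particular, $\gamma\sigma D\le1$.

**LEMMA 3.** *Fix $s$ and an $\mathcal F_s$-measurable point $u\in X$. For $l\ge s$ put*

$$V_l=\|x^l-u\|_{A_l}^2,\qquad w_l=\langle\xi^l,x^l-u\rangle,\qquad v_l=w_l+\alpha_l\langle\Delta x^{l+1},x^{l+1}-u\rangle,$$

$$e_l=3KG^2\rho_l+KD^2\|\Gamma_l\|+(\alpha_{l+1}-\alpha_l)\|x^{l+1}-u\|^2.$$

*Let $c_s=2$, let $c_l=2+\gamma v_{l-1}$ for $l>s$, and let $N_t=-\sum_{l=s}^{t-1}c_l\langle\zeta^l,x^l-u\rangle$. Then $N_t$ is a martingale and $|c_l|\le\bar c:=2+2\ln K$. For $t>s$, on the event that $f(x^l)\ge f(u)$ for all $s\le l\le t$,*

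$$V_t+\sum_{l=s}^{t-1}\big(f(x^l)-f(u)\big)\le V_s+\gamma|v_{t-1}w_t|+\sum_{l=s}^{t-1}e_l+N_t.\tag{20}$$

**PROOF.** By (17) and (18), $|v_l|\le2GD$. Also $v_{l-1}$ is $\mathcal F_l$-measurable. This proves the assertions about $c_l$ and $N_t$.

Now work on the stated event. There (1) and (12) give $w_l\ge-\sigma D$ for $s\le l\le t$. Fix $s\le l<t$ and write

$$z=x^{l+1}-u,\qquad\Delta=\Delta x^{l+1},\qquad\theta=\phi(h_{l+1})w_{l+1}.$$

Then $Q_{l+1}z=z+\theta\Delta$. By (17) and (19),

$$\theta\ge-\tfrac12,\qquad|\theta|\le\Theta,\qquad|\theta-\gamma w_{l+1}/2|\le\kappa G^2\rho_l.$$

Since $S_l=A_l-\alpha_lI$, formula (6) gives

$$
\begin{aligned}
V_{l+1}&=\|z+\theta\Delta\|_{A_l}^2+\alpha_{l+1}\|z\|^2-\alpha_l\|z+\theta\Delta\|^2+\|Q_{l+1}z\|_{\Gamma_l}^2\\
&\le\|z+\theta\Delta\|_{A_l}^2-2\theta\alpha_l\langle\Delta,z\rangle+(\alpha_{l+1}-\alpha_l)\|z\|^2+KD^2\|\Gamma_l\|.
\end{aligned}
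$$

As $V_l=\|z-\Delta\|_{A_l}^2$, we have the identity

$$\|z+\theta\Delta\|_{A_l}^2=V_l+2(1+\theta)\langle A_l\Delta,z\rangle+(\theta^2-1)\|\Delta\|_{A_l}^2.$$

By (16) and (17), $\langle A_l\Delta,z\rangle\le-w_l+G^2\rho_l$. We may substitute this because $1+\theta>0$. The terms $-2\theta w_l$ and $-2\theta\alpha_l\langle\Delta,z\rangle$ add up to

$$-2\theta v_l\le-\gamma v_lw_{l+1}+4\Theta G^2\rho_l.$$

The total coefficient of $G^2\rho_l$ is at most $2(1+\Theta)+\Theta^2+4\Theta\le3K$. Therefore

$$V_{l+1}\le V_l-2w_l-\gamma v_lw_{l+1}+e_l.$$

Summation yields

$$V_t+\sum_{l=s}^{t-1}c_lw_l\le V_s-\gamma v_{t-1}w_t+\sum_{l=s}^{t-1}e_l.$$

In Variant I, $v_l=w_l\ge-\sigma D$. In Variant II, $v_l\ge-2GD=-\sigma D$. Hence $c_l\ge1$. Since $w_l\ge f(x^l)-f(u)+\langle\zeta^l,x^l-u\rangle$, inequality (20) follows. ∎

Next we study the determinant. Define

$$B_l=\langle g^l,\Delta x^l\rangle-f(x^l)+f(x^{l-1})\ge0,\qquad M_t=\sum_{l=1}^t\langle\zeta^l,\Delta x^l\rangle,\qquad R_t=\sum_{l<t}\rho_l^2.$$

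Let $\ell_1(s)\le\dots\le\ell_n(s)$ be the square roots of the eigenvalues of $S_s$, and put $C_1=K(\sqrt\lambda+\sqrt{G/D})$.

**LEMMA 4.** *In both variants,*

$$\ell_j(t)\le\ell_j(s)+C_1(t-s)\qquad(s\le t).\tag{21}$$

*Moreover, $\gamma E\sum_{l\le T}B_l\le\Lambda_T$ and $ER_T=O(\ln T)$. Almost surely, $R_T=O(\ln T)$ and $\max_{t\le T}|M_t|=o(\ln T)$. In Variant I, $ER_T\le2K^2\Lambda_T/\lambda^2$.*

**PROOF.** For any $y$, relations (4) and (17)–(19) give

$$\|y\|_{S_{s+1}}\le\|Q_{s+1}y\|_{S_s}+\|Q_{s+1}y\|_{\Gamma_s}\le\|y\|_{S_s}+\big(\kappa G\sqrt{GD}+K\sqrt\lambda\big)\|y\|.$$

The last bracket is at most $C_1$, so (21) follows from the Courant–Fischer formula.

Since $\det Q_l=a^{h_l/2}$,

$$\ln\frac{\det S_t}{\det S_s}=\sum_{l=s}^{t-1}\ln\det(I+S_l^{-1}\Gamma_l)+\gamma\Big(f(x^t)-f(x^s)+\sum_{l=s+1}^tB_l+M_t-M_s\Big).\tag{22}$$

Here $\gamma(f(x^t)-f(x^s))\ge-\ln K$, because $\|g^s\|\le G$. The first sum vanishes in Variant II. In Variant I, by (18), its $l$-th term is at least $\ln(1+\lambda^2\rho_l^2)\ge\lambda^2\rho_l^2/(2K^2)$.

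Take $s=0$ and $t=T$, and bound the left side of (22) by means of (21). In Variant I this gives

$$\gamma\sum_{l=1}^TB_l+\frac{\lambda^2}{2K^2}R_T\le\Lambda_T-\gamma M_T.\tag{23}$$

In Variant II the same inequality holds without the term $R_T$, and $R_T\le(1+\ln T)/\lambda^2$ directly. Taking expectations proves the assertions in mean.

By (17), the $l$-th increment of $M$ is at most $2G^2\rho_{l-1}$ in absolute value. Thus (P1) gives $M_T=o(R_T)+O(1)$. Together with the bounds just obtained, this proves the almost sure assertions. ∎

We can now prove (a). Apply (20) with $s=0$, $t=T$ and $u\in X^*$:

$$TF_T\le2\lambda D^2+2GD\ln K+\sum_{l<T}e_l+N_T.\tag{24}$$

In Variant I,

$$\sum_{l<T}e_l=K(3G^2+\lambda^2D^2)\sum_{l<T}\rho_l\le K(3G^2+\lambda^2D^2)\sqrt{TR_T}.$$

In Variant II, $\sum_{l<T}e_l\le(6KG^2/\lambda+\lambda D^2)\sqrt T$. Taking expectations and using Lemma 4 gives (14) and (15). The constant $12$ follows from $K\le25/16$.

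The increments of $N_T$ are bounded by a constant. Hence (P2) and the Borel–Cantelli lemma give $N_T\le O(\sqrt{T\ln T})$ a.s. With Lemma 4, this proves the estimate of $F_T$ in (b).

For the last iterate we need a bound on each $\rho_T$. In Variant I the determinant alone does not give one, since one eigenvalue may decrease while others increase. The next lemma deals with this.

**LEMMA 5.** *In Variant I, a.s. $\rho_T\le T^{-\beta}$ for all large $T$, where $\beta=16^{-n}/4$.*

**PROOF.** Here $A_s=S_s$ and $\rho_s=\ell_1(s)^{-2}$. By (22) and Lemma 4, uniformly in $s\le T$,

$$\prod_{j=1}^n\frac{\ell_j(s)}{\ell_j(T)}\le T^{o(1)}.\tag{25}$$

Put $\nu_i=16^{-i}$ for $i=1,\dots,n$. The $n$ intervals $(T^{\nu_i/8},T^{2\nu_i}]$ are disjoint.

Suppose that $\ell_1(T)\le T^{\nu_n/8}$. Then $\ell_1(T)$ lies in none of these intervals, so one of them contains no $\ell_j(T)$. Call its exponent $\nu$.

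Since $R_T=O(\ln T)$, there is $s\in[T-T^\nu,T)$ with $\rho_s^2=O(T^{-\nu}\ln T)$. For this $s$, all $\ell_j(s)$ are at least $T^{\nu/4-o(1)}$. Each index $j$ falls into one of two cases.

- If $\ell_j(T)\le T^{\nu/8}$, as holds for $j=1$, then $\ell_j(s)/\ell_j(T)\ge T^{\nu/8-o(1)}$.
- If $\ell_j(T)>T^{2\nu}$, then (21) gives $\ell_j(s)/\ell_j(T)\ge1-C_1T^{-\nu}\ge1/2$.

The product in (25) is therefore at least $2^{-n}T^{\nu_n/8-o(1)}$, which is impossible for large $T$. Hence $\ell_1(T)>T^{\nu_n/8}$ eventually. ∎

In either variant there is now a non-random $C_2$ with the following property. With $\tau=C_2T^{-\beta}$, a.s. for all large $T$ we have $\rho_l\le\tau$ and $e_l\le\tau$ for $T/2\le l\le T$, whatever the point $u$.

Call an index $s\in[T/2,T]$ *low* if $f(x^l)\ge f(x^s)$ for all $s\le l\le T$.

**LEMMA 6.** *There is a constant $C_3$ such that a.s., for all large $T$ and every low $s<T$,*

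$$\sum_{l=s}^{T-1}\big(f(x^l)-f(x^s)\big)\le C_3(T-s)\,\tau\ln T.$$

**PROOF.** For each deterministic $s\in[T/2,T)$, take $u=x^s$ in Lemma 3 and put $k=T-s$. The increments of $N_t$ are bounded by $2G\bar c\,\|x^l-x^s\|$. Apply (P2) with $\nu=(8G^2\bar c^2k\tau)^{-1}$ and $y=3\ln T$. Outside an event of probability at most $T^{-3}$,

$$N_t\le\frac1{4k\tau}\sum_{l=s}^{t-1}\|x^l-x^s\|^2+24G^2\bar c^2k\tau\ln T\qquad(s<t\le T).$$

By a union bound and the Borel–Cantelli lemma, this holds a.s. for all large $T$ and all such $s$.

Suppose that $s$ is low, and let $V^*=\max_{s\le l\le T}V_l$. Then $\|x^l-x^s\|^2\le\rho_lV_l\le\tau V^*$, so the first term above is at most $V^*/4$. Since $\alpha_l\|\Delta x^{l+1}\|\le G$, we also have $\gamma|v_{t-1}w_t|\le2\gamma G^2\tau V^*\le V^*/4$ for large $T$.

As $V_s=0$, inequality (20) gives, for $s<t\le T$,

$$V_t+\sum_{l=s}^{t-1}\big(f(x^l)-f(x^s)\big)\le\tfrac12V^*+(1+24G^2\bar c^2)\,k\tau\ln T.$$

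Both terms on the left are nonnegative. Maximizing $V_t$ shows that $V^*/2$ is at most the last term. Taking $t=T$ proves the lemma. ∎

Let $s_0$ minimize $f(x^l)$ over $[T/2,T]$. This index is low, and

$$f(x^{s_0})-f^*\le4F_{T+1}=O(\sqrt{\ln T/T}).$$

Given a low $s_i$ with $k_i=T-s_i\ge2$, let $s_{i+1}$ minimize $f(x^l)$ over $[T-\lfloor k_i/2\rfloor,T]$. It is again low, and $k_{i+1}\le k_i/2$. In Lemma 6 with $s=s_i$, all terms are nonnegative, and at least $\lfloor k_i/2\rfloor\ge k_i/3$ of them are no smaller than $f(x^{s_{i+1}})-f(x^{s_i})$. Hence

$$f(x^{s_{i+1}})-f(x^{s_i})\le3C_3\tau\ln T.$$

After at most $\log_2T$ rounds we reach $T-1$ or $T$. By (1) and (17), $f(x^T)-f(x^{T-1})\le G^2\tau$. Adding these estimates gives $f(x^T)-f^*=O(T^{-\beta}\ln^2T)$. Continuity of $f$ completes the proof of the theorem. ∎

### 3.4. Rate at a Sharp Minimum

The next theorem shows that the control gains something over the damping alone. Call the noise *non-degenerate* if there is $r>0$ with the following property. For every $\varepsilon>0$ there is $\pi(\varepsilon)>0$ such that, a.s. for all $s$,

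$$P(\|\xi^s-y\|\le\varepsilon\mid\mathcal F_s)\ge\pi(\varepsilon)\qquad\text{for all }\|y\|\le r.\tag{26}$$

For example, (26) holds if $\|g^s\|\le1$ and the $\zeta^s$ are independent and uniform on the ball of radius $2$.

**THEOREM 4.** *Let the conditions of Theorem 3 and (26) hold. Suppose that $f$ has a minimizer $x^*$ in the interior of $X$ and that $f(x)-f^*\ge\mu\|x-x^*\|$ on $X$ for some $\mu>0$. Then in both variants*

$$EF_T=O(\ln T/T).$$

*The algorithm does not use $\mu$, $r$ or $\pi$, although the constant depends on them.*

**PROOF.** We first show that near $x^*$ the quantities $B_l$ are comparable with the step size.

**LEMMA 7.** *For every $R>0$ there are an integer $k$ and constants $c,\rho_*>0$ such that*

$$E_{s+1}\sum_{l=s+2}^{s+k}B_l\ge c\rho_s\qquad\text{on the event }\{\|x^s-x^*\|\le R\rho_s,\ \rho_s\le\rho_*\}.$$

**PROOF.** We begin by checking that the matrix changes slowly. Write

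$$A_{l+1}=Q_{l+1}^\top(A_l+P_l)Q_{l+1},\qquad P_l=\Gamma_l+\alpha_{l+1}Q_{l+1}^{-\top}Q_{l+1}^{-1}-\alpha_lI.$$

By (4), (17) and (19), $\|Q_{l+1}^{-1}-I\|\le\kappa G^2\rho_l$. With (18), this shows that $\|P_l\|$ is bounded by a constant. Consequently, whenever $\rho_l$ is sufficiently small,

$$\|H_{l+1}-H_l\|\le C\rho_l^2\tag{27}$$

with a non-random $C$.

Let $L_f$ be a Lipschitz constant of $f$ on a closed ball around $x^*$ contained in the interior of $X$. All points used below lie within $O(\rho_*)$ of $x^*$. For small $\rho_*$ they lie in this ball, and the constraint in (5) is inactive.

Put $\rho=\rho_s$ and $R'=R+G$, so that $\|x^{s+1}-x^*\|\le R'\rho$. Choose an $\mathcal F_{s+1}$-measurable unit vector $q$ with $H_sq=\rho q$, and define

$$\psi(j)=f\big(x^{s+1}+j\,r\rho q/2\big).$$

Fix an integer $m$ with $\mu(mr/2-R')\ge L_fR'+1$. Sharpness gives $\psi(\pm m)-\psi(0)\ge\rho$. Hence

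$$\sum_{|j|<m}(m-|j|)\big[\psi(j+1)-2\psi(j)+\psi(j-1)\big]=\psi(m)+\psi(-m)-2\psi(0)\ge2\rho.$$

The weights add up to $m^2$. Let $j$ be the first index whose bracket is at least $2\rho/m^2$.

Consider an ideal path from $x^{s+1}$ with the matrix frozen at $H_s$. It reaches the point numbered $j-1$ in at most $m$ steps, using quasi-gradients $\pm rq/2$. It then moves to the point numbered $j+1$ with the quasi-gradient $-rq$.

Put $\varepsilon=(8L_f(m+1)m^2)^{-1}$. By (26), with conditional probability at least $\pi(\varepsilon)^{m+1}$, the actual quasi-gradients $\xi^{s+1},\xi^{s+2},\dots$ are within $\varepsilon$ of the ideal ones along the whole path. For small $\rho_*$, (27) then shows that each actual step differs from the ideal step by at most $2\varepsilon\rho$. Thus the positions differ by at most $2(m+1)\varepsilon\rho$.

Let $x^{l-1},x^l$ be the ends of the last step. Inequality (1), applied at their midpoint, gives

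$$B_l\ge f(x^{l-1})+f(x^l)-2f\Big(\frac{x^{l-1}+x^l}2\Big)\ge\frac{2\rho}{m^2}-8L_f(m+1)\varepsilon\rho=\frac\rho{m^2}.$$

All other $B_l$ are nonnegative. The lemma holds with $k=m+2$ and $c=\pi(\varepsilon)^{m+1}/m^2$. ∎

Return to (24) with $u=x^*$. By sharpness, beyond a non-random index,

$$(\alpha_{l+1}-\alpha_l)\|x^{l+1}-x^*\|^2\le\tfrac12\big(f(x^{l+1})-f^*\big).$$

Moving these terms to the left, apart from a bounded number of them, we obtain a constant $C_4$ such that

$$T\,EF_T\le C_4+C_4E\sum_{s<T}\rho_s.$$

Apply Lemma 7 with $R=2C_4/\mu$. Whether or not its event occurs,

$$\rho_s\le\frac{f(x^s)-f^*}{2C_4}+\frac{\rho_s^2}{\rho_*}+\frac1cE_{s+1}\sum_{l=s+2}^{s+k}B_l.$$

Sum over $s<T$ and use Lemma 4. This gives $T\,EF_T\le\frac12T\,EF_T+O(\ln T)$, which proves the theorem. ∎

No bounded program sequence $\rho_s$ in (2) has the guarantees for $EF_T$ of both Theorems 3 and 4. Take $X=[-1,1]$, $f(x)=|x|$ and noise uniform on $[-2,2]$. Since $|x^s|+|x^{s+1}|\ge\min\{1,\rho_s|\xi^s|\}$, the estimate $EF_T=O(\ln T/T)$ forces $\sum_{s<T}\rho_s=O(\ln T)$. Started at zero, the same sequence then has error of order $1/\ln T$ on a linear function whose slope is a small multiple of $1/\ln T$.

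## 4. ON IMPLEMENTATION OF THE MATRIX ALGORITHM

Each iteration uses one quasi-gradient and no function values. The transformation by $Q_s$ is a correction of rank at most two and costs $O(n^2)$ operations. Step (5) is a projection in the metric $A_s$, and Variant I also needs $A_s^{-1}$. The method is therefore suited to problems of moderate dimension.

If $G$ and $D$ are known, one may take

$$a=(5/4)^{2/(GD)},\qquad\lambda=2G/D$$

in either variant. The number of iterations need not be fixed in advance. We have made no numerical experiments.

Theorems 3 and 4 do not cover the biased or unbounded quasi-gradients allowed in Theorem 1. We do not know whether restriction (13) is necessary. We also do not know whether the factor $\sqrt{n\ln T}$ in (14), or the small last-iterate exponent of Variant I, can be improved.
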